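# A Short Proof of the Generalization Bounds for VQ-VAEs: A Role of Total Variation

Claude

*Autonomous unpublished manuscript*

## Abstract

Vector-quantized variational autoencoders (VQ-VAEs) reconstruct their input from a discrete latent variable (LV). Futami and Fujisawa bounded their generalization error, for an arbitrary trained decoder, by the Kullback–Leibler divergence between the LV posterior and a permutation symmetric prior. Their argument uses changes of measure and concentration for random permutations. We give an elementary proof, about one page long, that compares a single training point with a single test point. It rests on the Cauchy–Schwarz inequality, the inequality $4ab\le(a+b)^2$, and Pinsker's inequality. It lowers the leading constant from $3$ to $2\sqrt2$ and requires only that the prior be invariant under pairwise swaps. The same lemmas also yield their supersample bound and their data generation bound.

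## 1 Introduction

In an encoder–decoder model, the decoder sees the input only through latent variables (LVs). One may therefore hope to control generalization through the LVs alone. For classification, Sefidgaran et al. [2] achieved this using the Kullback–Leibler (KL) divergence between the LV posterior and a symmetric prior. Their analysis is closely related to the supersample setting of information-theoretic (IT) analysis [3].

Reconstruction poses an additional difficulty, because the input also serves as the target. Mbacke et al. [4] obtained guarantees for variational autoencoders with a fixed decoder. Futami and Fujisawa [1] then treated VQ-VAEs [5] whose encoder and decoder are trained together. Their main theorem [1, Theorem 3] contains a single KL term, whose prior averages the posterior over all orderings of the training and test data. Its proof combines a four-term decomposition, the Donsker–Varadhan inequality, negative association of random permutations, and McDiarmid-type estimates of exponential moments.

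We prove this theorem without exponential moments (Theorem 2). The idea is to reconstruct a training point and a test point from the *same* LV, obtained by encoding a third point. The two losses then differ only through the error of a sample mean. The substitution costs a total variation (TV) distance, which Pinsker's inequality bounds by the KL term.

Finally, drawing the common LV from a fixed prior gives the supersample bound [1, Theorem 2]. It also gives the data generation bound [1, Theorem 5] with smaller constants (Theorem 3).

## 2 Background

This section fixes the model (Section 2.1) and the priors (Section 2.2), and states the bounds to be proved (Section 2.3).

**Notations:** Let $[a]=\{1,\dots,a\}$. Logarithms are natural and all maps are measurable. For a random vector $V$, let $\mathrm{Var}\,V=\mathbb E\|V-\mathbb EV\|^2$. For distributions on a finite set, let $\mathrm{TV}(p,p')=\frac12\sum_k|p(k)-p'(k)|$. We use the textbook facts [6] that the KL divergence is nonnegative, is additive over products, does not increase under marginalization, and satisfies Pinsker's inequality $\mathrm{KL}(p\|p')\ge2\,\mathrm{TV}(p,p')^2$.

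### 2.1 VQ-VAE and its generalization error

The training dataset $S=(S_1,\dots,S_n)$ is drawn i.i.d. from a distribution $\mathcal D$ on $\mathcal X\subset\mathbb R^d$. An arbitrary randomized algorithm maps $S$ to $W=(\mathbf e,\phi,\theta)$, consisting of a codebook $\mathbf e=(e_1,\dots,e_K)$, encoder parameters $\phi$, and decoder parameters $\theta$.

An input $x$ is encoded as an index $J\in[K]$ with law $q_x:=q(\cdot\,|\,\mathbf e,\phi,x)$ and is reconstructed as $g_\theta(e_J)\in\mathcal X$. We impose no particular form on $q_x$, so both nearest-codeword and softmax encoders are covered.

**Assumption 1.** *For all $x,x'\in\mathcal X$, we have $\|x-x'\|^2\le\Delta$.*

For any distribution $p$ on $[K]$, define
$$
\ell(x,p):=\sum_{k=1}^Kp(k)\,\|x-g_\theta(e_k)\|^2 .
$$
The reconstruction loss at $x$ is $\ell(x,q_x)$. Each squared distance lies in $[0,\Delta]$, so
$$
|\ell(x,p)-\ell(x,p')|\le\Delta\,\mathrm{TV}(p,p').\tag{1}
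$$

Let $S'\sim\mathcal D^{\otimes n}$ be a test dataset independent of $(S,W)$, and let $M$ be uniform on $[n]$ and independent of $(S,S',W)$. Put
$$
A:=S_M,\qquad X:=S'_M .
$$
The training point $A$ and the test point $X$ both have law $\mathcal D$. Moreover, $(S,W)$, $M$, and $X$ are mutually independent. The generalization error is
$$
\mathrm{gen}(n,\mathcal D):=\big|\mathbb E[\ell(X,q_X)-\ell(A,q_A)]\big| .
$$

### 2.2 Supersample and permutation symmetric settings

Given $(S,S',W)$, the posterior of the $2n$ test and training indices is
$$
\mathbf Q:=q_{S'_1}\otimes\dots\otimes q_{S'_n}\otimes q_{S_1}\otimes\dots\otimes q_{S_n}.
$$
A *swap* exchanges coordinates $m$ and $n+m$ for every $m$ in some subset of $[n]$. Let $\mathbf P_{\rm swap}$ be the average of $\mathbf Q$ over the $2^n$ swaps. Let $\mathbf P_{\rm perm}$ be its average over all $(2n)!$ permutations of the coordinates. Both priors are invariant under swaps.

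In [1], the pair $(S',S)$ is produced by reordering $2n$ i.i.d. points with an independent random swap $U$ or permutation $\mathbf T$. This gives $(S,S',W)$ the law above. The data-dependent priors of [1] average over the reordering with the learned parameters held fixed, so they are exactly $\mathbf P_{\rm swap}$ and $\mathbf P_{\rm perm}$.

For a prior $\pi=\pi(\cdot\,|\,\mathbf e,\phi)$ on $[K]$, we denote the empirical KL term by
$$
\kappa_\pi:=\frac1n\sum_{m=1}^n\mathrm{KL}(q_{S_m}\|\pi).
$$

### 2.3 Existing bounds

**Theorem 1 (Futami and Fujisawa [1, Theorems 3 and 2]).** *Under Assumption 1,*
$$
\mathrm{gen}(n,\mathcal D)\le3\Delta\sqrt{\frac{\mathbb E\,\mathrm{KL}(\mathbf Q\|\mathbf P_{\rm perm})}{n}}+\frac\Delta{\sqrt n}.\tag{2}
$$
*Moreover, for every prior $\pi$,*
$$
\mathrm{gen}(n,\mathcal D)\le2\Delta\sqrt{\mathbb E\kappa_\pi+\frac{\mathbb E\,\mathrm{KL}(\mathbf Q\|\mathbf P_{\rm swap})}{n}}+\frac\Delta{\sqrt n}.\tag{3}
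$$

Eq. (2) is the main theorem, and Eq. (3) is its supersample counterpart. We prove both without assuming any result of [1].

## 3 Proposed analysis based on total variation

We state our result (Section 3.1), derive it from three lemmas (Section 3.2), and discuss its tightness and convergence (Section 3.3). The lemmas are proved in Appendices B.1–B.3.

### 3.1 Our result

The analysis passes through one number, the mean distance between the posteriors of a training point and a test point:
$$
\delta:=\mathbb E\,\mathrm{TV}(q_A,q_X).
$$

**Theorem 2.** *Suppose that Assumption 1 holds. Let $\mathbf P$ be any swap-invariant distribution on $[K]^{2n}$, possibly depending on $(S,S',W)$. Then*
$$
\mathrm{gen}(n,\mathcal D)\;\le\;2\Delta\delta+\frac\Delta{\sqrt n}\;\le\;2\sqrt2\,\Delta\sqrt{\frac{\mathbb E\,\mathrm{KL}(\mathbf Q\|\mathbf P)}{n}}+\frac\Delta{\sqrt n}.\tag{4}
$$

Since $2\sqrt2<3$, the choice $\mathbf P=\mathbf P_{\rm perm}$ proves Eq. (2).

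**Remark 1.** The choice $\mathbf P=\mathbf P_{\rm swap}$ gives a bound without $\kappa_\pi$ in the ordinary supersample setting. This term is therefore not forced by that setting, as was conjectured in [1, Section 4].

### 3.2 Reconstruction from a common LV

Call a random distribution $\nu$ on $[K]$ a *reference law* if $(S,W,\nu)$ is independent of $(M,X)$. Such a law may depend on the whole training dataset and on the trained model. It may not depend on which points are being reconstructed.

The first lemma replaces both posteriors by a reference law.

**Lemma 1.** *Under Assumption 1, every reference law $\nu$ satisfies*
$$
\big|\mathbb E[\ell(X,\nu)-\ell(A,\nu)]\big|\le\frac\Delta{\sqrt n},\tag{5}
$$
*and consequently*
$$
\mathrm{gen}(n,\mathcal D)\le\Delta\,\mathbb E\big[\mathrm{TV}(q_A,\nu)+\mathrm{TV}(q_X,\nu)\big]+\frac\Delta{\sqrt n}.\tag{6}
$$

The second lemma supplies a good reference law. It is the posterior of a third point, which is a training point or a fresh point with equal probability.

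**Lemma 2.** *There is a reference law $\nu$ with $\mathbb E[\mathrm{TV}(q_A,\nu)+\mathrm{TV}(q_X,\nu)]\le2\delta$.*

The third lemma is the only step that involves the prior.

**Lemma 3.** *For every $\mathbf P$ as in Theorem 2, we have $\delta^2\le2\,\mathbb E\,\mathrm{KL}(\mathbf Q\|\mathbf P)/n$.*

*Proof of Theorem 2.* Substituting the law from Lemma 2 into Eq. (6) gives the first inequality. Lemma 3 gives the second. ∎

Taking $\nu=\pi$ instead gives Eq. (3); see Appendix B.4.

### 3.3 Tightness and limitations on convergence

**Regarding the factor $2$:** This factor in the first bound of Eq. (4) cannot be lowered. Let $\mathcal X=[0,1]$ and $\Delta=1$, and let $\mathcal D$ be uniform on $[0,\varepsilon]\cup[1-\varepsilon,1]$ with $0<\varepsilon<1/2$. Take two codewords, decoded as $0$ and $1$. Let the encoder send each training point to the nearer output and every other point to the farther one. Then $\delta=1/2$ and $\mathrm{gen}(n,\mathcal D)\ge(1-\varepsilon)^2-\varepsilon^2$. Letting $\varepsilon\to0$ and $n\to\infty$ proves the claim.

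**Regarding the KL term:** Lemma 3 shows that $\mathbb E\,\mathrm{KL}(\mathbf Q\|\mathbf P)/n$ can vanish only if $\delta$ does. A fixed deterministic encoder that splits $\mathcal D$ equally between two indices has $\delta=1/2$. For this encoder, $\mathbb E\,\mathrm{KL}(\mathbf Q\|\mathbf P_{\rm perm})/n\ge1/8$ for all $n$. Restricting the encoder's complexity is thus not enough to make this term vanish, contrary to the discussion in [1, Sections 3.2 and 4.1]. The validity of Theorem 1 is unaffected.

## 4 Analysis for data generation performance

A trained VQ-VAE generates data by drawing $J\sim\pi$ and returning $g_\theta(e_J)$. Let $\hat\mu$ be the law of this output given $W$. The squared 2-Wasserstein distance $\mathsf W_2^2(\mathcal D,\hat\mu)$ is the infimum of the mean squared distance over all couplings of $\mathcal D$ and $\hat\mu$. Since $\pi$ is a reference law, Lemma 1 controls this quantity as well.

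**Theorem 3.** *Under Assumption 1, every prior $\pi$ satisfies*
$$
\mathbb E\,\mathsf W_2^2(\mathcal D,\hat\mu)\le\mathbb E\,\ell(A,q_A)+\Delta\,\mathbb E\sqrt{\kappa_\pi/2}+\frac\Delta{\sqrt n}.
$$

The proof is in Appendix C. The bound of [1, Theorem 5] has the same three terms, multiplied by $2$, $8$, and $2$, respectively.

## 5 Conclusion and limitations

The decoder-independent bounds for VQ-VAEs follow from reconstructing training and test points with a common LV. The squared loss reduces the resulting gap to the error of a sample mean, and invariance under swaps is all that is needed from the prior.

**Limitation:** As in [1], the bounds hold in expectation and concern the squared loss on a bounded domain. The KL term need not vanish as $n$ grows (Section 3.3). We neither use nor assert the convergence claims of [1] or its separate metric entropy bound [1, Theorem 4].

## Appendix A Additional discussion and related work

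### A.1 Related work

The classification bound of [2] was sharpened in [7], again through a change of measure and an exponential moment. Futami and Fujisawa have since studied VAEs [8]. We know of no proof of Theorem 1 other than the one in [1].

Each of our ingredients has a precedent.

- Treating one sample at a time goes back to Bu et al. [9]. Rodríguez-Gálvez et al. [10] bound the error in TV and then apply Pinsker's inequality, including in the supersample setting. They do so for laws of the hypothesis, whereas we do so for laws of the LV.
- Swap-invariant priors are a form of Audibert's almost exchangeable priors; see [2, 11]. The optimality of the averaged posterior among them, used in Lemma 3, is standard.
- The inequality behind Lemma 2 is the nonnegativity of the energy distance [12], applied coordinatewise. We include its usual proof by level sets.
- Expanding the squared loss to expose a sample mean, as in Lemma 1, is an idea of [1, Appendices C.3 and D.1].

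Our contribution is the reduction to a common reference law, together with the choice of that law.

### A.2 Comparison with the existing proof

The proof in [1, Appendix E.1] changes the joint law of all $2n$ indices from $\mathbf Q$ to $\mathbf P_{\rm perm}$. The indices are dependent under $\mathbf P_{\rm perm}$, and most of the work goes into bounding exponential moments despite this dependence. We never evaluate a loss under the prior, so that difficulty does not arise.

To obtain the remainder $\Delta/\sqrt n$, the existing proof uses $\mathrm{Var}\,X\le\Delta/4$. This can fail for $d\ge2$: the uniform law on the vertices of an equilateral triangle with side $s$ has variance $s^2/3$. By centering the decoder output, we obtain the same remainder from the variance bound $\Delta/2$, which holds in every dimension.

## Appendix B Proofs for Section 3

### B.1 Proof of Lemma 1

If $V$ takes values in $\mathcal X$ and $V'$ is an independent copy, then
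$$
\mathrm{Var}\,V=\tfrac12\,\mathbb E\|V-V'\|^2\le\Delta/2 .
$$
In particular, $\bar S:=\frac1n\sum_mS_m$ has mean $\mu:=\mathbb EX$ and variance at most $\Delta/(2n)$.

Draw $J\sim\nu$ using fresh randomness, and put $Y:=g_\theta(e_J)\in\mathcal X$. Then $(S,Y)$ is independent of $(M,X)$. Since $\mathbb E\|X\|^2=\mathbb E\|A\|^2$,
$$
\begin{aligned}
\mathbb E[\ell(X,\nu)-\ell(A,\nu)]
&=\mathbb E\big[\|X-Y\|^2-\|A-Y\|^2\big]=2\,\mathbb E\langle A-X,Y\rangle\\
&=2\,\mathbb E\langle\bar S-\mu,Y\rangle=2\,\mathbb E\langle\bar S-\mu,\,Y-\mathbb EY\rangle .
\end{aligned}
$$
The third equality averages over $(M,X)$, and the fourth uses $\mathbb E\bar S=\mu$. By the Cauchy–Schwarz inequality, the absolute value is at most
$$
2\sqrt{\mathrm{Var}\,\bar S\cdot\mathrm{Var}\,Y}\le2\sqrt{\frac\Delta{2n}\cdot\frac\Delta2}=\frac\Delta{\sqrt n}.
$$
This proves Eq. (5). Eq. (6) follows by using Eq. (1) to replace $q_X$ and $q_A$ with $\nu$ in the definition of $\mathrm{gen}(n,\mathcal D)$. ∎

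### B.2 Proof of Lemma 2

Given $(S,W)$, draw a point $B$ independently of $(M,X)$ from the equal mixture of $\mathcal D$ and the empirical distribution of $S$. Then $\nu:=q_B$ is a reference law.

Condition on $(S,W)$, so that $A$, $X$, and $B$ are independent. Fix $k\in[K]$ and $t\in[0,1]$, and let $I_x:=\mathbf 1\{q_x(k)>t\}$. If $I_A$ and $I_X$ have means $a$ and $b$, then $I_B$ has mean $(a+b)/2$. Independent bits with means $u$ and $v$ differ with probability $u+v-2uv$. Hence, conditionally,
$$
\mathbb E|I_A-I_B|+\mathbb E|I_X-I_B|=2(a+b)-(a+b)^2\le2(a+b)-4ab=2\,\mathbb E|I_A-I_X| .
$$
Since $\mathrm{TV}(q_x,q_{x'})=\frac12\sum_k\int_0^1|I_x-I_{x'}|\,dt$, the lemma follows by integrating over $t$, summing over $k$, and averaging over $(S,W)$. ∎

### B.3 Proof of Lemma 3

Fix $(S,S',W)$ and write $\mathbf R:=\mathbf P_{\rm swap}$. We first show that $\mathrm{KL}(\mathbf Q\|\mathbf P)\ge\mathrm{KL}(\mathbf Q\|\mathbf R)$, and may assume that the left side is finite. Then $\mathbf P$ is positive on the support of $\mathbf Q$ and, by invariance, on that of $\mathbf R$. The function $\log(\mathbf R/\mathbf P)$ is swap-invariant, so it has the same mean under $\mathbf Q$ as under $\mathbf R$. Thus
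$$
\mathrm{KL}(\mathbf Q\|\mathbf P)-\mathrm{KL}(\mathbf Q\|\mathbf R)=\mathbb E_{\mathbf Q}\log\frac{\mathbf R}{\mathbf P}=\mathrm{KL}(\mathbf R\|\mathbf P)\ge0 .
$$

The last $n$ coordinates have law $\bigotimes_mq_{S_m}$ under $\mathbf Q$ and law $\bigotimes_mr_m$ under $\mathbf R$, where $r_m:=(q_{S_m}+q_{S'_m})/2$. Marginalizing to these coordinates and applying Pinsker's inequality gives
$$
\mathrm{KL}(\mathbf Q\|\mathbf R)\ge\sum_{m=1}^n\mathrm{KL}(q_{S_m}\|r_m)\ge2\sum_{m=1}^n\mathrm{TV}(q_{S_m},r_m)^2=\frac12\sum_{m=1}^n\mathrm{TV}(q_{S_m},q_{S'_m})^2 .
$$
Taking expectations and using Jensen's inequality,
$$
\mathbb E\,\mathrm{KL}(\mathbf Q\|\mathbf P)\ge\frac n2\,\mathbb E\big[\mathrm{TV}(q_A,q_X)^2\big]\ge\frac n2\,\delta^2 .\qquad∎
$$

This completes the proof of Theorem 2, and hence of Eq. (2).

### B.4 Proof of Eq. (3)

The prior $\pi$ is a function of $W$, so it is a reference law. Pinsker's and Jensen's inequalities give
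$$
\eta:=\mathbb E\,\mathrm{TV}(q_A,\pi)\le\mathbb E\sqrt{\kappa_\pi/2}\le\sqrt{\mathbb E\kappa_\pi/2}.\tag{7}
$$
By the triangle inequality, $\mathbb E\,\mathrm{TV}(q_X,\pi)\le\delta+\eta$. Eq. (6) therefore yields
$$
\mathrm{gen}(n,\mathcal D)\le\Delta(2\eta+\delta)+\frac{\Delta}{\sqrt n}.
$$
Put $u:=\mathbb E\kappa_\pi$ and $v:=\mathbb E\,\mathrm{KL}(\mathbf Q\|\mathbf P_{\rm swap})/n$. By Eq. (7) and Lemma 3, we have $2\eta+\delta\le\sqrt{2u}+\sqrt{2v}\le2\sqrt{u+v}$. ∎

## Appendix C Proof of Theorem 3

The independent coupling of $\mathcal D$ and $\hat\mu$ gives $\mathsf W_2^2(\mathcal D,\hat\mu)\le\mathbb E[\ell(X,\pi)\,|\,W]$. By Eq. (5) and then Eq. (1),
$$
\mathbb E\,\mathsf W_2^2(\mathcal D,\hat\mu)\le\mathbb E\,\ell(A,\pi)+\frac\Delta{\sqrt n}\le\mathbb E\,\ell(A,q_A)+\Delta\eta+\frac\Delta{\sqrt n}.
$$
The first inequality in Eq. (7) finishes the proof. ∎
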